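# PROTO-DIFFERENTIABILITY OF ALL SOLUTION MAPPINGS BUILT FROM SMOOTH NORMS IS EQUIVALENT TO O-MINIMALITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Levy and Rockafellar proved that the solutions to a parameterized generalized equation inherit proto-differentiability from its set-valued term, even when that term depends on the parameter. We determine how far this conclusion extends for problems built from norms. Fix a family of finite-dimensional norms, each $\mathscr C^\infty$ away from the origin. Consider the strongly convex sum-of-norms problems, or the strictly feasible conic projection problems, that can be formed from these norms, Euclidean norms, and data that are linear in the variable and the parameter. We show that all of their solution mappings are proto-differentiable if and only if the family is definable in an o-minimal structure. Thus every other family of smooth norms yields a counterexample. The proof rests on a converse to the curve selection lemma for compact $\mathscr C^\infty$ manifolds.

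## 1. INTRODUCTION

The solutions to a parameterized optimization problem can often be described by a multifunction of the form

$$(1.1.1)\qquad G(p,z)=\{x \mid z-F(p,x)\in M(p,x)\}.$$

Levy and Rockafellar [1, Theorem 4.1] proved, in Banach spaces, that $G$ is proto-differentiable at $(\bar p,\bar z)$ relative to $\bar x$ whenever $F$ is semi-differentiable at $(\bar p,\bar x)$ and $M$ is proto-differentiable there relative to $\bar z-F(\bar p,\bar x)$. A distinctive feature of their theorem is that $M$ may depend on $p$. In both examples of [1], however, $M$ is the normal cone mapping of a fixed set. The reach of the theorem therefore depends on which *moving* constraints and penalties satisfy its hypothesis.

Levy and Rockafellar [2] verified the hypothesis for partial subgradient mappings of fully amenable functions. Poliquin and Rockafellar [3] extended this to certain piecewise-$\mathscr C^2$ outer functions. For curved cones, Mohammadi, Mordukhovich and Sarabi [4] obtained proto-differentiability of the normal cone mapping of a fixed constraint system under parabolic regularity and a constraint qualification; see also [5]. Their result covers all $\mathscr C^2$-cone reducible convex sets. For moving constraints of that kind, Gfrerer and Mordukhovich [6] gave estimates for the graphical derivative, which are exact under additional assumptions. In the negative direction, Shapiro [7] constructed a particular planar convex set whose projection is not directionally differentiable.

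A different sufficient condition is definability of the data in an o-minimal structure; see Bolte, Daniilidis and Lewis [8] and Ouyang and Milzarek [9, Proposition 3.3]. This condition restricts every set obtainable from the data by any number of projections and complements. It thus appears far stronger than a first-order sensitivity statement could require.

The present paper shows that, for smooth norms, it is exactly what is required. We study the problems

$$(P)\qquad \text{minimize }\ \tfrac12|x|^2-z\cdot x+\sum_{i=1}^r\nu_i(A_ix+B_ip)\quad\text{over }x\in\mathbb R^n,$$

$$(CP)\qquad \text{minimize }\ \tfrac12|x|^2-z\cdot x\quad\text{subject to }Ax+Bp\in K:=\prod_{i=1}^r\operatorname{epi}\nu_i .$$

The parameter $p$ is finite-dimensional, and in $(CP)$ the range of $A$ is required to meet $\operatorname{int}K$. Each $\nu_i$ is either a Euclidean norm or a member of a given family $\mathscr N$ of norms that are $\mathscr C^\infty$ away from the origin. Both problems have a unique solution $G(p,z)$, given by (1.1.1) with $F(p,x)=x$.

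Theorem 5.2 states that the solution mappings of all problems $(P)$, or of all problems $(CP)$, are proto-differentiable if and only if $\mathscr N$ is definable in an o-minimal structure. In that case the conclusion extends to $\mathscr C^2$ data on Banach spaces, with a constraint qualification in the conic case.

Our main contribution is the necessity, for which we know of no precedent. It supplies a counterexample for *every* family of smooth norms that is not o-minimal. All the cones in $(CP)$ are $\mathscr C^\infty$-cone reducible, so in particular the proto-differentiability theorem of [4] does not extend to moving constraints. The proof uses Baire category and gives no bound on the size of the counterexample. We make no claim about necessity for norms that are not $\mathscr C^\infty$ away from the origin.

The geometric core is Theorem 4.3. A family of compact $\mathscr C^\infty$ manifolds is o-minimal as soon as every linear image of a finite product of its members and round spheres has equal inner and outer tangent cones. Equivalently, every polynomial has finitely many critical values on every such product. Earlier routes to o-minimality for smooth functions assume uniform bounds on numbers of components [10], quasianalyticity [11], or a transcendence condition [12]. We derive the bounds needed in [10] from the tangent cone property.

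In §2 we pass from solution mappings to polynomial images of manifolds. In §3 we show that infinitely many critical values produce an image whose tangent cones differ. Section 4 deduces o-minimality from the finiteness of critical values, and §5 contains the main theorem and two examples. Throughout, $|\cdot|$ is the Euclidean norm and $S^m$ is the unit sphere in $\mathbb R^{m+1}$. A *manifold* is a nonempty compact $\mathscr C^\infty$ submanifold of a Euclidean space, without boundary and of pure positive dimension. For a family $\mathscr V$ of manifolds, a *$\mathscr V$-product* is a finite product of members of $\mathscr V$ and spheres $S^m$ with $m\ge1$, repetitions being allowed.

## 2. DERIVABLE SETS AND SOLUTION MAPPINGS

Recall that $w$ belongs to the contingent cone $T_C(x)$ when $\operatorname{dist}(x+t_jw,C)=o(t_j)$ for some sequence $t_j\downarrow0$.

**Definition 2.1.** A subset $C$ of a Banach space is *derivable at* $x\in C$ if every $w\in T_C(x)$ satisfies $\operatorname{dist}(x+tw,C)=o(t)$ as $t\downarrow0$. A multifunction is *proto-differentiable* at a point of its graph if its graph is derivable there. When no point is named, the property is required at all points.

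**Definition 2.2.** A *structure* is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under Boolean operations, products and coordinate projections. Its members, and the functions whose graphs are members, are called *definable*. The structure is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals. We call a family of sets or functions *o-minimal* if all its members are definable in a single o-minimal structure.

We refer to [13] for the basic theory. A set $C$ definable in an o-minimal structure is derivable, because the bounded definable function $t\mapsto\operatorname{dist}(x+tw,C)/t$ has a limit as $t\downarrow 0$.

A *smooth norm* is a norm $\nu$ on some $\mathbb R^m$, $m\geq2$, that is $\mathscr C^\infty$ on $\mathbb R^m\setminus\{0\}$. No curvature is assumed, so the dual unit sphere need not be smooth. We work instead with

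$$\hat\nu:=\nu+|\cdot|,\qquad \Sigma_\nu:=\nabla\hat\nu(S^{m-1})=\nabla\hat\nu(\mathbb R^m\setminus\{0\}).$$

**Lemma 2.3.** *If $\nu$ is a smooth norm, then $\Sigma_\nu$ is a manifold, and $\nu$ is definable in any structure containing $\Sigma_\nu$.*

*Proof.* On $S^{m-1}$ we have $\nabla\hat\nu(\omega)=\nabla\nu(\omega)+\omega$. Monotonicity of $\nabla\nu$ gives $|\nabla\hat\nu(\omega)-\nabla\hat\nu(\omega')|\ge|\omega-\omega'|$, so $\nabla\hat\nu$ embeds the sphere. The second assertion follows from $\hat\nu(y)=\max\{s\cdot y\mid s\in\Sigma_\nu\}$. □

By a problem *over* $\mathscr N$ we mean a problem $(P)$ or $(CP)$ in which each norm is Euclidean or belongs to $\mathscr N$.

**Proposition 2.4.** *Let $\mathscr N$ be a family of smooth norms, and let $\mathscr V=\{\Sigma_\nu\mid\nu\in\mathscr N\}$. Suppose that for every problem $(P)$ over $\mathscr N$, the solution mapping is proto-differentiable at all points of its graph having $p=0$ and $x=0$. Then every linear image of a $\mathscr V$-product is derivable. The same holds with $(CP)$ in place of $(P)$.*

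*Proof.* Since $\Sigma_{|\cdot|}$ is a sphere of radius 2, we may assume that the product is $V=\Sigma_{\nu_1}\times\dots\times\Sigma_{\nu_r}$, with each $\nu_i$ Euclidean or in $\mathscr N$. Write the linear mapping as $L(s)=\sum_iA_i^Ts_i$. For $y=(y_1,\dots,y_r)$ with all blocks nonzero, put

$$\Phi(y):=\sum_iA_i^T\nabla\hat\nu_i(y_i)\in L(V).$$

Let $\bar v\in L(V)$ and $w\in T_{L(V)}(\bar v)$. There are $t_j\downarrow0$ and tuples $q^j$ of unit vectors with $\Phi(q^j)=\bar v+t_jw+o(t_j)$. After passing to a subsequence, $q^j\to q$ and $\Phi(q)=\bar v$.

Consider the problem $(P)$ with parameter $p=(p_1,\dots,p_r)$ and penalty $\sum_i\hat\nu_i(A_ix+p_i)$, which is a sum of $2r$ admissible terms. Whenever all the vectors $A_ix+p_i$ are nonzero, $x=G(p,z)$ is equivalent to

$$(2.4.1)\qquad z-x=\Phi\big((A_ix+p_i)_i\big).$$

Hence $G(t_jq^j,\Phi(q^j))=0$. Also $G(0,\bar v)=0$, because $\nabla\hat\nu_i(q_i)\in\partial\hat\nu_i(0)$. Thus $(q,w,0)$ lies in the contingent cone to $\operatorname{gph}G$ at $(0,\bar v,0)$.

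By proto-differentiability, for all small $t>0$ there are points of the graph with

$$(2.4.2)\qquad p=tq+o(t),\qquad z=\bar v+tw+o(t),\qquad x=o(t).$$

At these points $A_ix+p_i\ne0$. So (2.4.1) gives $\operatorname{dist}(\bar v+tw,L(V))=o(t)$, as required.

For $(CP)$, denote the same $2r$ terms by $f_l(p,x)$. Take $(x,\sigma)\in\mathbb R^n\times\mathbb R^{2r}$ as the variable, $(z,\zeta)$ as the linear perturbation, and $f_l(p,x)\le\sigma_l$ as the constraints. The choice $x=0$, $\sigma=\mathbf 1$ verifies the interiority requirement. The optimality conditions consist of feasibility and

$$\lambda:=\sigma-\zeta\geq0,\qquad \lambda_l\,(\sigma_l-f_l(p,x))=0,\qquad z-x\in\sum_l\lambda_l\,\partial_xf_l(p,x).$$

The solution for $(p,z,\zeta)=(0,\bar v,-\mathbf 1)$ is $(0,0)$. Put $\sigma^j=(f_l(q^j,0))_l$, and let $\bar\sigma$ be its limit. The solution for $(t_jq^j,\Phi(q^j),-\mathbf 1+t_j\sigma^j)$ is $(0,t_j\sigma^j)$.

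Proto-differentiability now gives points of the graph that satisfy (2.4.2) together with $\sigma=t\bar\sigma+o(t)$ and $\zeta=-\mathbf 1+t\bar\sigma+o(t)$. At these points $\lambda=\mathbf 1+o(t)$. Hence (2.4.1) holds up to an error $o(t)$, and the conclusion follows as before. □

The round spheres among the factors allow us to pass from linear to polynomial mappings. The reason is that a quadratic equation is the difference of the equations of two ellipsoids.

**Proposition 2.5.** *Let $\mathscr V$ be a family of manifolds. If all linear images of $\mathscr V$-products are derivable, then so are all polynomial images of $\mathscr V$-products.*

*Proof.* Let $V\subseteq\mathbb R^k$ be a $\mathscr V$-product, and let $Q$ be a polynomial mapping of degree at most $D$, where $D\ge2$. Put $m(y)=(y^\alpha)_{1\le|\alpha|\le D}$ and write $Q=\tilde Q\circ m$ with $\tilde Q$ affine. Introduce variables $a=(a_\alpha)_{1\le|\alpha|\le D}$, and let $a'=(a_{e_1},\dots,a_{e_k})$. For each $\alpha$ with $|\alpha|\geq2$, fix a decomposition $\alpha=\beta+e_i$ and set $\rho_\alpha(a)=a_\alpha-a_\beta a_{e_i}$.

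Choose $R>\max_V|m|$ and, with one further scalar variable $b$, define

$$E_0=\{|a|^2+b^2=R^2\},\qquad E_\alpha=\{|a|^2+b^2+\tfrac12\rho_\alpha(a)=R^2\}\quad(|\alpha|\geq 2).$$

Each left side has a positive definite quadratic part and vanishes at the origin. Each of these sets is therefore the image of a unit sphere under an invertible affine mapping. It follows that the image $Y$ of $V\times E_0\times\prod_\alpha E_\alpha$ under the affine mapping

$$\big(y,(a,b),(\xi_\alpha)_\alpha\big)\mapsto\Big(\tilde Q(a),\ a'-y,\ \big(\xi_\alpha-(a,b)\big)_\alpha\Big)$$

is derivable. Write the points of $Y$ as $(v,\eta)$, where $v=\tilde Q(a)$.

Taking $a=m(y)$, $b=(R^2-|a|^2)^{1/2}$ and $\xi_\alpha=(a,b)$ shows that

$$(2.5.1)\qquad Q(V)\times\{0\}\subseteq Y.$$

For an arbitrary point of $Y$, subtracting the equation of $E_0$ at $(a,b)$ from the equation of $E_\alpha$ at $\xi_\alpha$ gives $\rho_\alpha(a)=O(|\eta|)$. Since $|a'-y|\le|\eta|$, induction on $|\alpha|$ gives $a_\alpha=y^\alpha+O(|\eta|)$. All variables are bounded, so there is a constant $C$ with

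$$(2.5.2)\qquad \operatorname{dist}(v,Q(V))\le C|\eta|\quad\text{for all }(v,\eta)\in Y.$$

Now let $w\in T_{Q(V)}(\bar v)$. By (2.5.1), $(w,0)\in T_Y(\bar v,0)$. Hence $Y$ contains points $(\bar v+tw+o(t),o(t))$, and (2.5.2) yields $\operatorname{dist}(\bar v+tw,Q(V))=o(t)$. □

## 3. CRITICAL VALUES

Let $V\subseteq\mathbb R^k$ be a manifold of dimension $d$. By Taylor's formula and compactness, there is a constant $\kappa$ with

$$(3.0.1)\qquad \operatorname{dist}(y'-y,T_yV)\le\kappa|y'-y|^2\quad\text{for all }y,y'\in V.$$

For a polynomial $\varphi$, let $\nabla_V\varphi(y)$ be the projection of $\nabla\varphi(y)$ onto $T_yV$. Then, uniformly on $V\times V$,

$$(3.0.2)\qquad \varphi(y')-\varphi(y)=\nabla_V\varphi(y)\cdot(y'-y)+O(|y'-y|^2).$$

Although $\nabla_V\varphi$ need not be polynomial, its smallness can be expressed by polynomials through finite differences. Let $Z=V^{d+1}\times(S^{k-1})^d$, with points $\zeta=(y,y^1,\dots,y^d,u^1,\dots,u^d)$. Define the polynomial mapping

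$$E(\zeta)=\Big(\big(y^i-y-\varphi(y)^3u^i\big)_i,\ \big(\varphi(y^i)-\varphi(y)\big)_i,\ \big(\varphi(y)^5\,u^i\cdot u^l\big)_{i<l}\Big).$$

**Lemma 3.1.** *Let $y_j\in V$, and suppose that $a_j:=\varphi(y_j)$ is positive and tends to $0$. Then $|\nabla_V\varphi(y_j)|=o(a_j^2)$ if and only if there are points $\zeta_j\in Z$ with first entry $y_j$ such that $E(\zeta_j)=o(a_j^5)$.*

*Proof.* We suppress the index $j$. Suppose that $|\nabla_V\varphi(y)|=o(a^2)$, and take an orthonormal basis $v^1,\dots,v^d$ of $T_yV$. The geodesic from $y$ with initial velocity $v^i$ has the form $y+sv^i+O(s^2)$, uniformly in $y$ and $v^i$. For small $a$ it therefore contains a point $y^i$ such that $|y^i-y|=a^3$ and $u^i:=(y^i-y)/a^3=v^i+O(a^3)$. The first group of components of $E$ then vanishes. The second is $o(a^5)$ by (3.0.2), and the third is $O(a^8)$.

Conversely, suppose that $E(\zeta)=o(a^5)$. Then $y^i-y=a^3u^i+o(a^5)$, and (3.0.2) gives $\nabla_V\varphi(y)\cdot u^i=o(a^2)$. By (3.0.1), $\operatorname{dist}(u^i,T_yV)\to0$. Moreover $u^i\cdot u^l\to0$ for $i\ne l$. The projections of $u^1,\dots,u^d$ onto $T_yV$ thus form a basis whose Gram matrix tends to the identity. Hence $|\nabla_V\varphi(y)|=o(a^2)$. □

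We use the following case of Yomdin's quantitative Sard theorem [14]; see also [15, Chapter 9].

**Theorem 3.2** (Yomdin). *Let $f$ be a real function of class $\mathscr C^s$, $s\geq2$, on a neighborhood of a closed ball $B\subseteq\mathbb R^d$. There is a constant $C$ such that, for $0<\eta\le1$, the set $\{f(\xi)\mid\xi\in B,\ |\nabla f(\xi)|\le\eta\}$ can be covered by at most $C\eta^{-d/s}$ intervals of length $\eta$.*

The next proof applies derivability twice. The first application spreads an infinite set of critical values into nearly critical values at every scale. Their ratios are then dense, although Theorem 3.2 makes them sparse at each single scale. A generic number is consequently very close to such a ratio at some scales but not at others, and the second application rules this out.

**Proposition 3.3.** *Let $\mathscr V$ be a family of manifolds. If all polynomial images of $\mathscr V$-products are derivable, then every polynomial has only finitely many critical values on every $\mathscr V$-product.*

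*Proof.* Suppose that $\varphi$ has infinitely many critical values on a $\mathscr V$-product $V$. After adding a constant to $\varphi$ and possibly changing its sign, we have critical points $y_j$ with $0<\varphi(y_j)\to0$. The manifold $Z$ above is again a $\mathscr V$-product.

*Step 1: nearly critical values occur at all scales.* Put $Q_1(\zeta)=(\varphi(y)^5,E(\zeta))$. By Lemma 3.1, the compact set $Q_1(Z)$ contains the origin, and $(1,0)$ belongs to its contingent cone there. Derivability, applied with $t=\alpha^5$, and Lemma 3.1 then give points $y(\alpha)\in V$, for all small $\alpha>0$, such that

$$(3.3.1)\qquad 0<a(\alpha):=\varphi(y(\alpha))=\alpha+o(\alpha),\qquad|\nabla_V\varphi(y(\alpha))|=o(\alpha^2).$$

*Step 2: choice of a ratio.* For each positive integer $n$, the set

$$U_n=\{c\in(1,2)\mid |a(\alpha')-c\,a(\alpha)|<a(\alpha)^3\text{ for some }\alpha,\alpha'<1/n\}$$

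is open. It is also dense in $(1,2)$: given $c\in(1,2)$, the ratios $a(c\alpha)/a(\alpha)$ tend to $c$ and lie in $U_n$ for small $\alpha$.

Next consider the compact sets

$$\Delta_\varepsilon=\{\varphi(y)\mid y\in V,\ |\nabla_V\varphi(y)|\le\varepsilon^2\},$$

$$B_\varepsilon=\{c\in[1,2]\mid |b-ca|\le\varepsilon^2\text{ for some }a,b\in\Delta_\varepsilon\text{ with }a\ge\varepsilon/2\}.$$

Apply Theorem 3.2 with $s=8d$ in finitely many charts. For small $\varepsilon$, it covers $\Delta_\varepsilon$ by at most $C\varepsilon^{-1/4}$ intervals of length $\varepsilon^2$.

Suppose that $c,c'\in B_\varepsilon$ arise from pairs $(a,b)$ and $(a',b')$ lying in the same pair of intervals. Then $|ca-c'a'|\le3\varepsilon^2$, so $|c-c'|\,a\le5\varepsilon^2$ and $|c-c'|\le10\varepsilon$. The measure of $B_\varepsilon$ is therefore at most $10C^2\varepsilon^{1/2}$. It follows that the open sets

$$U_n'=\bigcup_{0<\varepsilon<1/n}\big((1,2)\setminus B_\varepsilon\big)$$

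are dense in $(1,2)$. By Baire's theorem we may fix $c\in\bigcap_n(U_n\cap U_n')$.

*Step 3: an image that is not derivable.* For $(\zeta,\zeta')\in Z\times Z$ with first entries $y$ and $y'$, put

$$Q_2(\zeta,\zeta')=\Big(\varphi(y)^5,\ E(\zeta),\ E(\zeta'),\ \varphi(y)^3\big(\varphi(y')-c\,\varphi(y)\big)\Big).$$

Since $c$ lies in every $U_n$, there are $\alpha_n,\alpha_n'\to0$ such that $a_n=a(\alpha_n)$ and $b_n=a(\alpha_n')$ satisfy $|b_n-ca_n|<a_n^3$. In particular $b_n/a_n\to c$. By (3.3.1) and Lemma 3.1, the compact set $Q_2(Z\times Z)$ contains points $a_n^5(1,0,0,0)+o(a_n^5)$. So it contains the origin, and $(1,0,0,0)$ lies in its contingent cone there.

Since $c$ lies in every $U_n'$, there are $\varepsilon_n\to0$ with $c\notin B_{\varepsilon_n}$. Derivability, applied with $t=\varepsilon_n^5$, provides points with

$$Q_2(\zeta_n,\zeta_n')=\varepsilon_n^5(1,0,0,0)+o(\varepsilon_n^5).$$

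The first component gives $\varphi(y_n)=\varepsilon_n+o(\varepsilon_n)$. The last then gives $\varphi(y_n')-c\,\varphi(y_n)=o(\varepsilon_n^2)$, so $\varphi(y_n')/\varepsilon_n\to c$. By Lemma 3.1, the two middle components give $|\nabla_V\varphi|=o(\varepsilon_n^2)$ at both $y_n$ and $y_n'$. Therefore $c\in B_{\varepsilon_n}$ for large $n$, a contradiction. □

## 4. O-MINIMALITY OF SMOOTH MANIFOLDS

We now turn the finiteness in Proposition 3.3, which concerns one polynomial at a time, into a uniform bound. Two devices in the proof are borrowed. The use of convex weights to convert critical values of a minimum function into smooth critical values comes from nonsmooth Sard theorems such as [16]. The approximation of zero sets by regular sublevel sets follows Milnor [17].

**Lemma 4.1.** *Let $\mathscr V$ be a family of manifolds such that every polynomial has finitely many critical values on every $\mathscr V$-product. Then for each $\mathscr V$-product $V$ and each $D\ge1$, there is a bound on the number of connected components of $V\cap\{P=0\}$ that is valid for all polynomials $P$ of degree at most $D$.*

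*Proof.* Let $W=S^\ell$ be the unit sphere in the space of coefficients of polynomials of degree at most $2D$. Let $\Omega$ be the set of $f\in W$ for which $0$ is not a critical value of $f|_V$. The main task is to show that $\Omega$ has finitely many components.

*Step 1: a function that detects $\Omega$.* Let $H$ bound $|\nabla f|$ and $\|\nabla^2f\|$ on the convex hull of $V$, for all $f\in W$. With $\kappa$ as in (3.0.1), fix $\rho>(3\kappa+1)H$. For $y\in V$ and $f\in W$, consider

$$h(y')=f(y')-f(y)-\rho|y'-y|^2.$$

Let $y'$ be a critical point of $h|_V$ with $|y'-y|\le H/\rho$. Then $\nabla h(y')$ is normal to $V$ and has length at most $3H$. By (3.0.1),

$$h(y'')-h(y')\le(3H\kappa+H/2-\rho)\,|y''-y'|^2<0\quad\text{for }y''\in V\setminus\{y'\}.$$

Every maximizer of $h|_V$ is such a critical point, since it satisfies $h(y')\ge h(y)=0$. Hence the maximizer is unique. The same argument shows that it equals $y$ exactly when $y$ is a critical point of $f|_V$.

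Now put

$$\Psi(y,y',f)=f(y)^2+f(y')-f(y)-\rho|y'-y|^2,$$

$$\psi(y,f)=\max_{y'\in V}\Psi(y,y',f),\qquad m(f)=\min_{y\in V}\psi(y,f).$$

By Danskin's theorem, $\psi$ is $\mathscr C^1$ on $V\times W$, and its derivatives are those of $\Psi$ at the maximizer. Furthermore $\psi\geq0$, with equality exactly when $f(y)=0$ and $y$ is critical for $f|_V$. So $m$ is continuous and nonnegative, and $\Omega=\{m>0\}$.

*Step 2: local maxima of $m$ are critical values of one polynomial.* Let $U$ be a component of $\Omega$. It is open, and $m$ vanishes on its boundary, so $m$ attains its maximum over $\overline U$ at some $f\in U$.

The origin of $T_fW$ lies in the convex hull of the gradients $\nabla_W\psi(y,f)$, where $y$ ranges over the compact set of minimizers of $\psi(\cdot,f)$. Otherwise separation and Danskin's theorem would give a direction in which $m$ increases. By Carathéodory's theorem, there are minimizers $y_0,\dots,y_\ell$ and a vector $\mu\in S^\ell$ with

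$$(4.1.1)\qquad\sum_{i=0}^\ell\mu_i^2\,\nabla_W\psi(y_i,f)=0.$$

Let $y_i'$ be the maximizer associated with $(y_i,f)$. We claim that $((y_i),(y_i'),f,\mu)$ is a critical point of the polynomial

$$\Lambda=\sum_{i=0}^\ell\mu_i^2\,\Psi(y_i,y_i',f)$$

on the $\mathscr V$-product $V^{2\ell+2}\times W\times S^\ell$. The derivative in $y_i'$ vanishes because $y_i'$ is a maximizer. The derivative in $y_i$ vanishes because $y_i$ minimizes $\psi(\cdot,f)$. The derivative in $f$ vanishes by (4.1.1). Finally, all the numbers $\Psi(y_i,y_i',f)$ equal $m(f)$, so $\Lambda$ is constant in $\mu\in S^\ell$. This proves the claim, and the critical value is $m(f)$.

The polynomial $\Lambda$ does not depend on $U$. By hypothesis, the positive numbers $\max_Um$ therefore have a positive lower bound. Since $m$ is uniformly continuous, every component $U$ contains a spherical cap of a fixed radius. Hence $\Omega$ has finitely many components.

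*Step 3: counting components.* Over each component $U$, the projection

$$\{(y,f)\in V\times U\mid f(y)=0\}\to U$$

is a proper submersion. By Ehresmann's theorem its fibers, possibly empty, are mutually diffeomorphic and compact. So the number of components of $V\cap\{f=0\}$ is bounded over $f\in\Omega$. A component of $V\cap\{f\le0\}$ either is a component of $V$ or contains a component of $V\cap\{f=0\}$. The number of these components thus has a bound $\beta$ over $f\in\Omega$.

Given $P$, use Sard's theorem to choose regular values $\varepsilon_j\downarrow0$ of $P^2|_V$. A positive multiple of $P^2-\varepsilon_j$ lies in $\Omega$. Thus $V\cap\{P=0\}$ is a decreasing intersection of the compact sets $V\cap\{P^2\le\varepsilon_j\}$, each with at most $\beta$ components. If the intersection split into $\beta+1$ disjoint nonempty compact sets, then disjoint neighborhoods of these would cover $V\cap\{P^2\le\varepsilon_j\}$ for large $j$, which is impossible. So it has at most $\beta$ components. □

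Let $\mathscr F$ be a family of real $\mathscr C^\infty$ functions, each defined on a whole Euclidean space. A set is *quantifier-free over* $\mathscr F$ if it is a finite Boolean combination of sets $\{f=0\}$ and $\{f>0\}$, where each $f$ is obtained by composition from real polynomials and members of $\mathscr F$. We need Wilkie's theorem of the complement [10], in the form recalled in [18, §1].

**Theorem 4.2** (Wilkie). *Suppose that for every set $A\subseteq\mathbb R^n\times\mathbb R^{n'}$ that is quantifier-free over $\mathscr F$, the fibers $A_c=\{x\mid(x,c)\in A\}$ have a number of connected components bounded independently of $c$. Then $\mathscr F$ is o-minimal.*

**Theorem 4.3.** *For a family $\mathscr V$ of compact $\mathscr C^\infty$ manifolds, the following are equivalent:*

(i) *every linear image of a $\mathscr V$-product is derivable;*

(ii) *every polynomial has finitely many critical values on every $\mathscr V$-product;*

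(iii) *$\mathscr V$ is o-minimal.*

*Proof.* The implication (iii) ⇒ (i) follows from the observation after Definition 2.2. Propositions 2.5 and 3.3 give (i) ⇒ (ii). Assume (ii).

Call $A\subseteq\mathbb R^n$ a *$\mathscr V$-set* if

$$A=\{x\mid(x,y)\in X\text{ for some }y\in V\}$$

for a $\mathscr V$-product $V$ and a semialgebraic set $X$. Semialgebraic sets are $\mathscr V$-sets. The class is closed under permutations of coordinates, finite unions, intersections and products. By the Tarski–Seidenberg theorem it is also closed under projections.

*The fibers of a $\mathscr V$-set $A\subseteq\mathbb R^n\times\mathbb R^{n'}$ have boundedly many components.* Identify $\mathbb R^n$ with a punctured sphere by stereographic projection. Then $A_c$ is a continuous image of $V'\cap X_c'$, where $V'=S^n\times V$ and $X'$ is a fixed semialgebraic set. It therefore suffices to bound the number of components of

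$$V'\cap\{P=0,\ Q_1>0,\dots,Q_s>0\}$$

in terms of $V'$, $s$ and the degrees of the polynomials.

This set is the increasing union, as $\eta\downarrow0$, of the sets $V'\cap\{P=0,\ Q_i\ge\eta\text{ for all }i\}$. Let $R>0$ exceed all the $Q_i$ on $V'$, and let $\omega_i$ be the first coordinate on the $i$th of $s$ circles. The set corresponding to $\eta$ is the projection of the zero set of

$$P^2+\sum_{i=1}^s(Q_i-\eta-R\,\omega_i^2)^2$$

in $V'\times(S^1)^s$. Lemma 4.1 bounds its number of components independently of $\eta$, $R$ and the coefficients. The same bound holds for the increasing union.

*Choice of generating functions.* Each $V\in\mathscr V$ is a finite union of pieces of the following kind. After a permutation of coordinates, the piece is $V\cap(B\times B')$ for closed balls $B$ and $B'$, and it is the graph over $B$ of a mapping $h$ that is $\mathscr C^\infty$ near $B$. Let $B$ have center $\xi_0$ and radius $r$. Let $\mathscr F$ consist of the components of all the mappings

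$$\xi\mapsto h\Big(\xi_0+\frac{2r\xi}{1+|\xi|^2}\Big).$$

These are $\mathscr C^\infty$ on the whole space. The argument of $h$ ranges over all of $B$, so every member of $\mathscr V$ is definable from $\mathscr F$.

The graph of each member of $\mathscr F$ is a $\mathscr V$-set. By the closure properties, so is the graph of every composite $f$ of these functions and polynomials, and so are $\{f=0\}$, $\{f>0\}$ and $\{f<0\}$. Every quantifier-free set is a finite union of intersections of such sets, and hence is a $\mathscr V$-set. Theorem 4.2 now gives (iii). □

## 5. PROTO-DIFFERENTIABILITY OF THE SOLUTION MAPPINGS

Before stating the main theorem we treat its easier direction. We do so for data that are not themselves definable, in the Banach space setting of [1]. As usual, $N_K$ denotes the normal cone mapping of a convex set $K$.

**Proposition 5.1.** *Let $\mathscr P$ and $\mathscr X$ be Banach spaces, and let $g:\mathscr P\times\mathscr X\to\mathbb R^m$ be $\mathscr C^2$.*

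(a) *If $\theta:\mathbb R^m\to\mathbb R$ is convex and definable in an o-minimal structure, then $M(p,x)=D_xg(p,x)^*\partial\theta(g(p,x))$ is proto-differentiable.*

(b) *If $K\subseteq\mathbb R^m$ is closed, convex and definable in an o-minimal structure, then $M(p,x)=D_xg(p,x)^*N_K(g(p,x))$ is proto-differentiable at every point $(\bar p,\bar x,\bar v)$ of its graph for which*

$$(5.1.1)\qquad N_K(g(\bar p,\bar x))\cap\ker D_xg(\bar p,\bar x)^*=\{0\}.$$

*Proof.* (a) Translate the reference point $(\bar p,\bar x)$ to the origin. Let $(\xi,w)$, with $\xi\in\mathscr P\times\mathscr X$, belong to the contingent cone to $\operatorname{gph}M$ at $(0,\bar v)$. Put

$$\bar y=g(0),\quad J=Dg(0),\quad A=D_xg(0),\quad b=\tfrac12D^2g(0)(\xi,\xi),\quad B=D^2g(0)(\xi,(0,\cdot)).$$

As $\xi'\to\xi$ and $t\downarrow0$,

$$(5.1.2)\qquad g(t\xi')=\bar y+tJ\xi'+t^2b+o(t^2),\qquad D_xg(t\xi')=A+tB+o(t).$$

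The vectors $\bar v,w$ and the ranges of $A^*,B^*$ span a finite-dimensional subspace of $\mathscr X^*$. Give it a Euclidean norm $|\cdot|$. For $\varepsilon>0$, let $I_\varepsilon$ be the set of $t>0$ for which there exist $\eta\in\operatorname{rge}J$, $y\in\mathbb R^m$ and $\lambda\in\partial\theta(y)$ with

$$|\eta|\le\varepsilon,\qquad|y-\bar y-t(J\xi+\eta)-t^2b|\le\varepsilon t^2,\qquad|(A+tB)^*\lambda-\bar v-tw|\le\varepsilon t.$$

This set is definable. It has $0$ as a cluster point, by the choice of $(\xi,w)$, the expansions (5.1.2), and the local boundedness of $\partial\theta$. Hence it contains an interval $(0,t_\varepsilon)$. We can therefore choose $\eta_t,y_t,\lambda_t$ for all small $t$, satisfying these inequalities with $\varepsilon=\varepsilon(t)\to0$.

Since $\operatorname{rge}J$ is finite-dimensional, there are $\xi_t\to\xi$ with $J\xi_t=J\xi+\eta_t$. Then $\lambda_t$ is bounded, and

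$$g(t\xi_t)=y_t+o(t^2),\qquad D_xg(t\xi_t)^*\lambda_t=\bar v+tw+o(t).$$

Combine the subgradient inequality at $y_t$, the local Lipschitz continuity of $\theta$, and Taylor's formula for $g$. For a suitable constant $C$, they show that

$$h_t(x)=\theta\big(g(t\xi_t+(0,x))\big)-\langle\bar v+tw,x\rangle+C\|x\|^2$$

satisfies $h_t(x)\ge h_t(0)-(\delta_tt)^2$ for $\|x\|\le t$, where $0<\delta_t\to0$. Ekeland's principle gives a point $x_t$ with $\|x_t\|\le\delta_tt$ that minimizes $h_t+\delta_tt\|\cdot-x_t\|$ on this ball. For small $t$ the point is interior, so the sum and chain rules for Clarke subgradients give

$$\operatorname{dist}\big(\bar v+tw,\ M(t\xi_t+(0,x_t))\big)\le(2C+1)\delta_tt=o(t).$$

Thus the graph is derivable.

(b) By (5.1.1) and the closedness of $\operatorname{gph}N_K$, there is $c>0$ such that $\|D_xg(p,x)^*\lambda\|\ge c|\lambda|$ whenever $(p,x)$ is near $(\bar p,\bar x)$ and $\lambda\in N_K(y)$ with $y$ near $g(\bar p,\bar x)$. Let $\theta=\ell\operatorname{dist}(\cdot,K)$, where $c\ell>\|\bar v\|+1$. For $y\in K$, the set $\partial\theta(y)$ consists of the normals at $y$ of length at most $\ell$. For $y\notin K$, it consists of one normal of length $\ell$ at the projection of $y$. Consequently the graphs in (a) and (b) coincide near $(\bar p,\bar x,\bar v)$, and (a) applies. □

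We can now prove the main theorem.

**Theorem 5.2.** *Let $\mathscr N$ be a family of finite-dimensional norms, each defined in dimension at least two and $\mathscr C^\infty$ away from the origin. The following are equivalent.*

(a) *The solution mapping of every problem $(P)$ over $\mathscr N$ is proto-differentiable.*

(b) *The solution mapping of every problem $(CP)$ over $\mathscr N$ is proto-differentiable.*

(c) *Every polynomial has finitely many critical values on every finite product of round spheres and unit spheres $\{\nu=1\}$ with $\nu\in\mathscr N$.*

(d) *The family $\mathscr N$ is definable in an o-minimal structure.*

(e) *Let $\nu_1,\dots,\nu_r$ be Euclidean or in $\mathscr N$, and put $\theta(y)=\sum_i\nu_i(y_i)$ and $K=\prod_i\operatorname{epi}\nu_i$. For all Banach spaces $\mathscr P$ and $\mathscr X$, every $\mathscr C^2$ mapping $g$, every semi-differentiable $F:\mathscr P\times\mathscr X\to\mathscr X^*$, and either choice of $M$ in Proposition 5.1, the multifunction (1.1.1) is proto-differentiable. In the conic case this is required at the points where (5.1.1) holds.*

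*If these conditions fail, then there are a problem $(P)$ and a problem $(CP)$ over $\mathscr N$ whose solution mappings fail to be proto-differentiable at a point with $p=0$ and $x=0$.*

*Proof.* Suppose that (a) or (b) holds, even if only at the points with $p=0$ and $x=0$. By Proposition 2.4 and Theorem 4.3, the family $\{\Sigma_\nu\mid\nu\in\mathscr N\}$ is o-minimal. Lemma 2.3 then gives (d). This also proves the final assertion.

Each unit sphere $\{\nu=1\}$ is a manifold, and it is definable in exactly the same structures as $\nu$. Theorem 4.3, applied to these manifolds, gives (c) ⇔ (d).

If (d) holds, Proposition 5.1 verifies the hypothesis on $M$ in [1, Theorem 4.1], recalled in §1. That theorem gives (e).

Finally, (a) and (b) are the cases of (e) in which the spaces are finite-dimensional, $g$ is linear and $F(p,x)=x$. For $(CP)$, condition (5.1.1) holds everywhere: if $Ax_0\in\operatorname{int}K$, then $\lambda\cdot Ax_0<0$ for every nonzero normal $\lambda$ to $K$. □

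*Remark.* The obstruction in Theorem 5.2 comes from the dependence of $M$ on $p$. Let $f(p,x)$ be the penalty in $(P)$, formed from arbitrary smooth norms. Near any point, $f$ is the sum of a smooth function and a sublinear function of the displacement. A sublinear function is twice epi-differentiable at the origin, because its second-order difference quotients are monotone in $t$. By [19, Theorem 13.40], the full subgradient mapping $\partial f$ is therefore always proto-differentiable. So are the subgradient mapping of $f(p,\cdot)$ and the mapping $z\mapsto G(p,z)$, for each fixed $p$. It is the partial subgradient mapping $(p,x)\mapsto\partial_xf(p,x)$ that detects o-minimality.

We close with two examples. The first shows that the two alternatives in Theorem 5.2 occur arbitrarily close to the Euclidean norm.

**Example 5.3.** In polar coordinates on $\mathbb R^2$, let

$$\nu=r\Big(1+\varepsilon\,e^{-1/\sin^2\vartheta}\,\sin\frac1{\sin^2\vartheta}\Big),\qquad \nu'=r\Big(1+\varepsilon\,e^{-1/\sin^2\vartheta}\Big),$$

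with both functions equal to $r$ when $\sin\vartheta=0$. Each has the form $r\,h(\vartheta)$, where $h$ is smooth and $\pi$-periodic. For small $\varepsilon>0$ we have $h>0$ and $h+h''>0$. Both functions are therefore smooth norms with positively curved unit circles. They are real analytic off the horizontal axis, and they agree with the Euclidean norm to infinite order at the nonzero points of that axis.

The norm $\nu'$ is definable in the real exponential field, which is o-minimal [20]. All the conditions of Theorem 5.2 hold for $\{\nu'\}$. On the other hand, the set $\{s\mid\nu(1,s)=|(1,s)|\}$, written in Cartesian coordinates, is countably infinite. So $\{\nu\}$ is not o-minimal. Consequently, for some product $K$ of Lorentz cones and copies of $\operatorname{epi}\nu$, and some strictly feasible linear data, the projection of $z$ onto $\{x\mid Ax+Bp\in K\}$ is not proto-differentiable in $(p,z)$.

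The second example shows that Theorem 4.3 does not extend from manifolds to arbitrary compact sets.

**Example 5.4.** The compact set $C=\{0\}\cup\{1/\log n\mid n\ge3\}$ is not definable in any o-minimal structure. Nevertheless, if $V$ is a finite product of copies of $C$ and spheres, then $L(V)$ is derivable for every linear mapping $L$.

To see this, let $y^j\in V$ and $t_j\downarrow0$ satisfy $L(y^j)=\bar v+t_jw+o(t_j)$. We may assume that $y^j\to\bar y$. Replace each factor $C$ by $\{\bar y_i\}$ if $\bar y_i\ne0$, and by $[0,1]$ otherwise. The resulting set $V'$ is semialgebraic and contains $y^j$ for large $j$. Curve selection gives a semialgebraic arc $y(t)\in V'$ with $y(t)\to\bar y$ and $L(y(t))=\bar v+tw+o(t)$. Such an arc satisfies $|y(t)-\bar y|=O(t^\gamma)$ for some $\gamma>0$. Since $\operatorname{dist}(s,C)=O(e^{-1/s})$ as $s\downarrow0$, we obtain $\operatorname{dist}(y(t),V)=o(t)$. Hence $\operatorname{dist}(\bar v+tw,L(V))=o(t)$.

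## REFERENCES

1. A. B. Levy and R. T. Rockafellar, *Sensitivity analysis of solutions to generalized equations*, Trans. Amer. Math. Soc. **345** (1994), 661–671.

2. A. B. Levy and R. T. Rockafellar, *Variational conditions and the proto-differentiation of partial subgradient mappings*, Nonlinear Anal. **26** (1996), 1951–1964.

3. R. A. Poliquin and R. T. Rockafellar, *Proto-derivatives of partial subgradient mappings*, J. Convex Anal. **4** (1997), 221–234.

4. A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, *Parabolic regularity in geometric variational analysis*, Trans. Amer. Math. Soc. **374** (2021), 1711–1763.

5. A. Mohammadi and M. E. Sarabi, *Twice epi-differentiability of extended-real-valued functions with applications in composite optimization*, SIAM J. Optim. **30** (2020), 2379–2409.

6. H. Gfrerer and B. S. Mordukhovich, *Second-order variational analysis of parametric constraint and variational systems*, SIAM J. Optim. **29** (2019), 423–453.

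7. A. Shapiro, *Directionally nondifferentiable metric projection*, J. Optim. Theory Appl. **81** (1994), 203–204.

8. J. Bolte, A. Daniilidis and A. Lewis, *Tame functions are semismooth*, Math. Program. **117** (2009), 5–19.

9. W. Ouyang and A. Milzarek, *From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials*, preprint, arXiv:2611.17164, 2026.

10. A. J. Wilkie, *A theorem of the complement and some new o-minimal structures*, Selecta Math. (N.S.) **5** (1999), 397–421.

11. J.-P. Rolin, P. Speissegger and A. J. Wilkie, *Quasianalytic Denjoy–Carleman classes and o-minimality*, J. Amer. Math. Soc. **16** (2003), 751–777.

12. O. Le Gal, *A generic condition implying o-minimality for restricted $C^\infty$-functions*, Ann. Fac. Sci. Toulouse Math. (6) **19** (2010), 479–492.

13. L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.

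14. Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. **264** (1983), 495–515.

15. Y. Yomdin and G. Comte, *Tame geometry with application in smooth analysis*, Lecture Notes in Math., vol. 1834, Springer-Verlag, Berlin, 2004.

16. L. Barbet, M. Dambrine, A. Daniilidis and L. Rifford, *Sard theorems for Lipschitz functions and applications in optimization*, Israel J. Math. **212** (2016), 757–790.

17. J. Milnor, *On the Betti numbers of real varieties*, Proc. Amer. Math. Soc. **15** (1964), 275–280.

18. A. Fornasiero and T. Servi, *Definably complete Baire structures and Pfaffian closure*, arXiv:0803.3560.

19. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer-Verlag, Berlin, 1998.

20. A. J. Wilkie, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, J. Amer. Math. Soc. **9** (1996), 1051–1094.
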